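\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}

\title{A Sharp Logarithmic Breakdown Barrier for Bregman Divergence Estimators in Ordinal Response Models with Many Categories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordinal responses are commonly modelled by cutting a latent linear regression at unknown points. Outliers can drive the maximum likelihood estimate of the slope to zero, and the density power divergence has been recommended against this implosion. We determine how much protection such a divergence can give when the number $m$ of categories is large. Fix a continuous positive error density, the covariate distribution and the slope. Let $I\in(0,\infty)$ be the mutual information between the covariates and the latent variable. Consider the worst case over cut-offs that give no category a probability above $\delta_m$, where $\delta_m\to0$ more slowly than any power of $1/m$. The best implosion breakdown point obtainable by minimizing an average loss is then $(1+o(1))I/\ln m$. This holds over all separable Bregman divergences if the covariates are bounded. It holds over all continuous strictly proper losses if some continuously distributed linear combination of the covariates is independent of the linear predictor, as happens for normal covariates in two or more dimensions. A shifted Kullback--Leibler divergence attains the optimum. The density power divergence, optimally tuned over $(0,1]$, attains the fraction $1/e$ of it. Other estimators can avoid the barrier. For bounded covariates and smooth log-concave error densities with finite Fisher information, we construct a slope estimator that is asymptotically efficient along every non-degenerate sequence of ordinal scales. Its asymptotic bias under a small contamination $\epsilon$ is $O(\epsilon)$, uniformly in $m$.
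\end{abstract}

\section{Introduction}

Many responses in medicine, psychology and the social sciences are recorded on an ordered scale. Some scales have only a few levels, while clinical scores and sums of questionnaire items have a great many. The latent variable model of McCullagh \cite{mccullagh} applies to all of them, and its slope keeps the same meaning when adjacent categories are merged. For this reason the model is also fitted to continuous outcomes, with each distinct value treated as a category (Liu et al.\ \cite{liu}). One would like a robust estimator of the slope to remain robust however finely the response is recorded.

Croux et al.\ \cite{croux2002,croux2013} observed that, in binary and ordinal regression, outliers make the maximum likelihood estimator (MLE) of the slope \emph{implode} to zero. Weighted versions of the MLE were proposed there and by Iannario et al.\ \cite{iannario}. Another approach replaces the log-likelihood by a bounded loss. Chi and Scott \cite{chi} used the $L_2$ distance for binary responses. Pyne et al.\ \cite{pyne} applied the density power divergence (DPD) of Basu et al.\ \cite{basu} to ordinal responses, and Momozaki and Nakagawa \cite{momozaki} studied the influence functions of the DPD and $\gamma$-divergence estimators.

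Pyne et al.\ \cite{pyne} report numerically that the minimum DPD estimator (MDPDE) has a very high implosion breakdown point, and leave its theoretical calculation open. They also state an explosion breakdown point of $1/2$ for fixed $m$. Their Assumption (B4)(b), however, forces the contaminating densities to converge to the model densities. The bounds of Roy et al.\ \cite{roy} and Jana et al.\ \cite{jana} need contamination that becomes singular to the model, which is impossible for a finite response with full support. These results do not say how robust the MDPDE is here, or whether another divergence would do better.

In this article we answer both questions for scales with many categories. The main results are as follows.
\begin{itemize}
\item[(a)] For every $m$, we give explicit upper and lower bounds on the implosion breakdown point of any estimator based on a continuous strictly proper loss.

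\item[(b)] Under either of two conditions on the design, the best worst-case implosion breakdown point is asymptotically $I/\ln m$. Here $I$ is the mutual information between the covariates and the latent variable. One condition covers all such losses, and the other covers all separable Bregman divergences. We exhibit a divergence that attains the optimum.

\item[(c)] Within the DPD family with $0<\alpha\le1$, the best value is asymptotically $I/(e\ln m)$. It is attained at $\alpha=1/\ln m$.

\item[(d)] For fixed $\alpha>0$ and bounded covariates, vertical outliers at an arbitrarily small rate can send the MDPD slope to any prescribed limit as the scale is refined.

\item[(e)] For bounded covariates and a class of links containing the probit, logit and complementary log-log, we construct an estimator that is fully efficient and robust uniformly in $m$. The number of categories may exceed the sample size.
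\end{itemize}

Result (b) is an ordinal counterpart of the bound of Maronna \cite{maronna} for M-estimators of scatter, with $\ln m$ in place of the dimension. Two related lines of work concern scoring rules. Li et al.\ \cite{li} maximize the expected gain from information over bounded proper scoring rules, and the same gain governs breakdown here. Bolin and Wallin \cite{bolin} point out a conflict between robustness and scale invariance of scoring rules. Regarding (e), efficiency for continuous responses belongs to the theory of transformation models (Bickel and Ritov \cite{bickel}). For the probit link, Hoff and Basu \cite{hoff} recently established efficiency of a rank-based method at the two extremes of continuous and binary responses. Our result covers the scales in between and allows contamination.

Section \ref{sec:model} introduces the model and the estimators. Section \ref{sec:robust} contains the breakdown results, and Section \ref{sec:tuning} treats the tuning parameter of the DPD. The efficient estimator is presented in Section \ref{sec:asymp}, and Section \ref{sec:concl} concludes. All proofs are collected in the Appendix.

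\section{Parametric Model and the Minimum Divergence Estimation}
\label{sec:model}

Let $X\in\R^p$ be the covariate vector and $Y^*=X^T\beta_0+\zeta$ the latent variable. The error $\zeta$ is independent of $X$ and has a known distribution function $F$. The response $Y\in\chi=\{1,\dots,m\}$ equals $j$ when $\gamma_{j-1}<Y^*\le\gamma_j$, where $-\infty=\gamma_0<\gamma_1<\dots<\gamma_m=\infty$. For $\theta=(\gamma,\beta)$, the vector $p_\theta(x)$ of fitted probabilities has entries
\begin{equation}
p_\theta(j|x)=F(\gamma_j-x^T\beta)-F(\gamma_{j-1}-x^T\beta),\qquad j\in\chi .
\end{equation}
A fixed design corresponds to giving $X$ its empirical distribution. We keep $F$, $\beta_0$ and the law of $X$ fixed, and assume the following throughout.
\begin{description}
\item[(A1)] $F$ has a continuous and everywhere positive density $f$.
\item[(A2)] $X$ is not concentrated on a hyperplane, $\beta_0\neq0$, and
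\[
I=\E\ln r(X,Y^*)<\infty,\qquad r(x,z)=\frac{f(z-x^T\beta_0)}{g(z)},
\]
where $g$ is the marginal density of $Y^*$.
\end{description}
Then $I>0$. For the probit link and $X\sim\mathcal N(0,\Sigma)$, we have $I=\frac12\ln(1+\beta_0^T\Sigma\beta_0)$.

Let $G$ be the distribution function of $Y^*$. The marginal distribution $\pi$ of $Y$ determines the true cut-offs through $G(\gamma_j)=\pi_1+\dots+\pi_j$. We write $P_\pi$ for the resulting law of $(X,Y)$ and $p^\pi(x)$ for its conditional probabilities. The scales on which no category has probability above $\delta$ form the class
\[
\cP_m(\delta)=\{P_\pi:\ 0<\pi_j\le\delta\text{ for all }j\in\chi\}.
\]
For small $\delta$, each of these scales retains nearly all the information $I$.

We now describe the estimators. Let $\ell(q,y)$ be real-valued and continuous in $q$ on the closed probability simplex, and put $\ell(q,\pi)=\sum_y\pi_y\ell(q,y)$. We call $\ell$ a \emph{proper loss} if $\ell(\cdot,\pi)$ is uniquely minimized at $\pi$, for every $\pi$. The associated functional at a distribution $P$ minimizes
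\begin{equation}
R_P(\theta)=\E_P\,\ell\big(p_\theta(X),Y\big).
\end{equation}
Propriety in the interior of the simplex is already needed for Fisher consistency at a zero slope. The loss may depend on $m$ and may use the order of the categories.

Let $\Lambda_j$ be the point mass at $j$. After subtracting a function of $y$, we may assume $\ell(\Lambda_y,y)=0$, so that $\ell\ge0$. Define
\begin{equation}
H(\pi)=\ell(\pi,\pi),\quad d(\pi,q)=\ell(q,\pi)-H(\pi),\quad D(\pi)=\min_jd(\pi,\Lambda_j),\quad L=\max_{q,y}\ell(q,y).
\end{equation}
The entropy $H$ is continuous, concave and non-negative, and $d$ is its Bregman divergence (Gneiting and Raftery \cite{gneiting}). Examples include the pseudo-spherical and ranked probability scores.

A loss is \emph{separable} if $\ell(q,y)=d(\Lambda_y,q)$ with
\[
d(\pi,q)=\sum_j\big\{\phi(\pi_j)-\phi(q_j)-\phi'(q_j)(\pi_j-q_j)\big\},
\]
where $\phi$ is strictly convex and continuously differentiable on $[0,1]$. We may take $\phi(0)=\phi'(0)=0$, and then $H(\pi)=\phi(1)-\sum_j\phi(\pi_j)$. The choice $\phi(t)=t^{1+\alpha}/\alpha$ gives the DPD loss
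\begin{equation}
\ell_\alpha(q,y)=\sum_jq_j^{1+\alpha}-\Big(1+\frac1\alpha\Big)q_y^\alpha+\frac1\alpha,\qquad L=1+\frac1\alpha .
\end{equation}
The choice $\phi(t)=(t+\tau)\ln(1+t/\tau)-t$ gives the \emph{shifted Kullback--Leibler} loss
\begin{equation}
\ell^{KL}_\tau(q,y)=-\ln(q_y+\tau)-\tau\sum_j\ln(q_j+\tau)+\text{constant},\qquad L=\ln\Big(1+\frac1\tau\Big).
\end{equation}
It is related to the misclassification likelihood of Copas \cite{copas}.

\section{Robustness Studies}
\label{sec:robust}

\subsection{Implosion Breakdown of the Slope Estimates}

A minimizer of $R_P$ need not exist or be unique. We therefore say that $P$ \emph{confines the slope} to a set $B\subset\R^p$ if
\[
\inf_{\theta:\,\beta\notin B}R_P(\theta)>\inf_\theta R_P(\theta).
\]
All minimizers, and all sufficiently accurate approximate minimizers, then have their slope in $B$.

The slope \emph{implodes at level $\epsilon$} over a class $\cP$ if, for every $\kappa>0$, there are $P\in\cP$ and a distribution $Q$ on $\R^p\times\chi$ such that $(1-\epsilon)P+\epsilon Q$ confines it to $\{\|\beta\|\le\kappa\}$. The infimum of these levels is the implosion breakdown point $\epsilon^-(\ell,\cP)$. For a single $P$, this is the asymptotic form of the quantity studied in \cite{croux2013,pyne}.

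\begin{Theorem}
\label{thm:bounds}
Let $\ell$ be a proper loss. Let $P$ be any distribution on $\R^p\times\chi$ whose response marginal $\pi$ is not a point mass, and put $\Delta=H(\pi)-\inf_\theta R_P(\theta)$. Then
\[
\frac{\Delta}{\Delta+L}\ \le\ \epsilon^-(\ell,\{P\})\ \le\ \frac{\Delta}{\Delta+D(\pi)} .
\]
The lower bound also holds over $\cP_m(\delta)$, with $\Delta$ replaced by its infimum over that class.
\end{Theorem}

At the model, $\Delta$ equals
\begin{equation}
\label{eq:Delta}
\Delta(\pi)=H(\pi)-\E H\big(p^\pi(X)\big).
\end{equation}

\begin{Remark}
The lower bound is the usual comparison for bounded losses (cf.\ Martin et al.\ \cite{martin}). Below it, every contamination confines the slope outside one fixed ball, so the choice among minimizers is immaterial. The upper bound uses only horizontal outliers, whose responses have the correct marginal distribution. For the MLE we have $D(\pi)=\infty$, and the same argument gives the known value zero.
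\end{Remark}

\begin{Remark}
For $\alpha=1$ and equiprobable categories, $D(\pi)=H(\pi)$. If the covariates explain one quarter of the Gini variation $H(\pi)$, then the implosion breakdown point of the MDPDE is at most $20\%$.
\end{Remark}

\subsection{Optimal Asymptotic Breakdown Point}

We consider two alternative conditions on the design.
\begin{description}
\item[(A3)] For some unit vector $w$, the variable $X^Tw$ has a continuous distribution and is independent of $X^T\beta_0$.
\item[(A4)] $X$ is bounded.
\end{description}

\begin{Remark}
Assumption (A3) holds for every normal design with $p\ge2$. It also holds whenever a continuous covariate has zero coefficient and is independent of the others. Assumption (A4) is the design condition used in \cite{pyne}.
\end{Remark}

\begin{Theorem}
\label{thm:barrier}
Let $p\ge2$, let $\ell$ be any proper loss, and let $\delta\in(0,1]$ satisfy $\lfloor m/2\rfloor\delta>e$. Suppose that
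\begin{equation}
\label{eq:level}
\frac{\epsilon}{1-\epsilon}>\frac{I}{\ln(\lfloor m/2\rfloor\delta/e)} .
\end{equation}
\begin{description}
\item[(a)] For every unit vector $w$ and every $\kappa>0$, there are $P\in\cP_m(\delta)$ and $Q$ such that $(1-\epsilon)P+\epsilon Q$ confines the slope to $\{\|\beta-(w^T\beta)w\|<\kappa\|\beta\|\}$.
\item[(b)] If (A3) holds, the slope implodes at level $\epsilon$ over $\cP_m(\delta)$.
\end{description}
\end{Theorem}

Part (a) needs neither (A3) nor (A4). It says that the outliers can turn the estimated slope towards any line they choose. The next theorem shows that the bound in (b) is sharp, including its constant. From now on, let
\begin{equation}
\label{eq:delta}
\delta_m\to0,\qquad \ln(1/\delta_m)=o(\ln m),
\end{equation}
for instance $\delta_m=1/\ln m$. Write $\epsilon_m^-(\ell)=\epsilon^-(\ell,\cP_m(\delta_m))$.

\begin{Theorem}
\label{thm:sharp}
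The following hold as $m\to\infty$.
\begin{description}
\item[(a)] For $\tau=1/(m\ln m)$, we have $\epsilon_m^-(\ell^{KL}_\tau)\ge(1+o(1))I/\ln m$.
\item[(b)] Under (A3), the supremum over all proper losses satisfies
\[
\sup_\ell\epsilon_m^-(\ell)=(1+o(1))\frac{I}{\ln m}.
\]
\item[(c)] Under (A4), for any $p\ge1$, the same formula holds for the supremum over all separable losses.
\end{description}
\end{Theorem}

\begin{Remark}
The logarithm has a simple explanation. The response may effectively occupy $2,4,8,\dots$ or all $m$ categories, and the loss is chosen without knowing which. Its range must be shared among these resolutions. The regular observations use only one of them, whereas the outliers can use them all. The link, the design and the slope enter the answer only through $I$.
\end{Remark}

\subsection{Vertical Outliers}

For a fixed tuning parameter, the MDPDE fails on fine scales even when no covariate is corrupted.

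\begin{Theorem}
\label{thm:vertical}
Assume (A4), and fix $\alpha>0$, $\epsilon\in(0,1)$ and $b\in\R^p$. There is a function $a$ with $0<a(X)\le\epsilon$, constant when $b=0$, which has the following property. Take any $P_m\in\cP_m(\delta_m)$, and replace the response by the top category with probability $a(X)$. For every $\kappa>0$ and all large $m$, the resulting distribution confines the slope under $\ell_\alpha$ to $\{\|\beta-b\|\le\kappa\}$.
\end{Theorem}

Vertical outliers in the simulations of \cite{pyne} are also placed in the top category. Since $b$ is arbitrary, no positive level of such contamination gives a bias bound for the MDPDE that is uniform in $m$.

\section{Selection of the Tuning Parameter}
\label{sec:tuning}

Larger values of $\alpha$ are usually regarded as more robust. With many categories this holds only up to a point.

\begin{Theorem}
\label{thm:dpd}
As $m\to\infty$,
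\[
\sup_{0<\alpha\le1}\epsilon_m^-(\ell_\alpha)=(1+o(1))\frac{I}{e\ln m},
\]
and $\alpha=1/\ln m$ attains this value asymptotically. If $\alpha>0$ is fixed and $\E\,r(X,Y^*)^\alpha<\infty$, then $\epsilon_m^-(\ell_\alpha)=O(m^{-\alpha})$.
\end{Theorem}

Neither (A3) nor (A4) is needed here. The choice $\alpha=1/\ln m$ does not depend on the link, the design or the slope.

\section{Asymptotic Properties of a Robust and Efficient Estimator}
\label{sec:asymp}

The barrier concerns losses that are fixed before the data are seen. We now let the data choose the resolution. Given $(x_i,Y_i)$, $i=1,\dots,n$, and an integer $K_n$, proceed in three steps.

\emph{Step 1.} Let $\tilde\beta$ be the slope of any $\theta$ that minimizes, to within $1/n$,
\[
M_n(\theta)=\max_{j<m}\ \sup_{B}\ \Big|\frac1n\sum_{i:\,x_i\in B}\big\{\mathbf 1(Y_i\le j)-F(\gamma_j-x_i^T\beta)\big\}\Big| .
\]
Here $B$ ranges over all half-spaces and $\R^p$.

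\emph{Step 2.} Use the first $\lfloor\sqrt n\rfloor$ responses as a pilot sample. Scan the categories upwards, closing a group as soon as its relative frequency in the pilot sample reaches $1/K_n$. Attach any remaining categories to the last group. Let $\check\beta$ be the MLE of the slope computed from the other observations, with their responses grouped.

\emph{Step 3.} Put $\hat\beta=\check\beta$ if $\check\beta$ exists and $\|\check\beta-\tilde\beta\|\le n^{-1/2}\ln n$. Otherwise put $\hat\beta=\tilde\beta$.

Step 1 uses a conditional Kolmogorov distance (Andrews \cite{andrews}), whose robustness follows the principle of Donoho and Liu \cite{donoho}. Combining a robust start with an efficient final stage is also classical; see Gervini and Yohai \cite{gervini}. The main point to be proved is that Step 2 asymptotically loses no information, uniformly over all ordinal scales. We need one more assumption.
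\begin{description}
\item[(A5)] $f$ is log-concave and twice continuously differentiable, and $I_f=\int(f')^2/f<\infty$.
\end{description}
The probit, logit and complementary log-log links satisfy (A5). Let $J(\pi)^{-1}$ be the slope block of the inverse Fisher information at $P_\pi$. For a fixed scale, this is the asymptotic covariance of the MLE based on the ungrouped responses.

\begin{Theorem}
\label{thm:eff}
Assume (A4) and (A5). There is a sequence $K_n\to\infty$, depending only on $F$ and $p$, with the following property. Fix $\nu\in(0,1)$, and let the $n$-th sample be drawn independently from $P_{\pi_n}\in\cP_{m_n}(1-\nu)$, where $m_n$ and $\pi_n$ are otherwise arbitrary.
\begin{description}
\item[(a)] $\sqrt n\,J(\pi_n)^{1/2}(\hat\beta-\beta_0)\overset{\mathcal L}{\longrightarrow}\mathcal N(0,\mathrm{Id}_p)$.
\item[(b)] There are $C,\epsilon_0>0$, depending only on $F$, $\beta_0$, $\nu$ and the law of $X$, such that the following holds with probability tending to one. For every $\epsilon\le\epsilon_0$ and every replacement of at most $\epsilon n$ pairs $(x_i,Y_i)$, the estimate from the altered sample satisfies
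\[
\|\hat\beta-\beta_0\|\le C\epsilon+2n^{-1/2}\ln n .
\]
\end{description}
\end{Theorem}

\begin{Remark}
The order $\epsilon$ cannot be improved uniformly in the slope. Under (A4) and (A5), slopes at a distance of order $\epsilon$ give distributions within total variation distance $\epsilon$.
\end{Remark}

\section{Conclusions}
\label{sec:concl}

Under the stated design conditions, no fixed Bregman divergence in the classes considered protects the slope against a positive fraction of outliers on all ordinal scales. The optimal worst-case implosion breakdown point is asymptotically $I/\ln m$, and the DPD can reach the fraction $1/e$ of it. Grouping the categories by their ranks, together with a robust initial estimate, removes the dependence on $m$ without any asymptotic loss of efficiency.

The sharp constants are asymptotic in $m$, and for a fixed small $m$ we have only bounds. The barrier does not cover covariate-weighted estimators such as those of \cite{croux2013,iannario}, or tuning parameters chosen from the data. The sequence $K_n$ in Theorem \ref{thm:eff} is not explicit, and we have not studied the computation or the finite-sample performance of that estimator.

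\appendix
\section{Proofs}

\subsection{Preliminary facts}

We also use $P_\pi$ and (\ref{eq:Delta}) when $\pi$ has zero entries, by allowing tied or infinite true cut-offs. Propriety gives
\begin{equation}
\label{eq:clean}
R_{P_\pi}(\theta)\ge H(\pi)-\Delta(\pi)\quad\text{for all }\theta .
\end{equation}

\begin{description}
\item[(F1)] \emph{Empty categories can be removed.} Suppose that $\max_j\pi_j\le\delta$ and that $(1-\epsilon)P_\pi+\epsilon Q$ confines the slope to $B$. Then the same is true for some member of $\cP_m(\delta)$. Indeed, mix $\pi$ with a small multiple of the uniform distribution. This changes $P_\pi$ arbitrarily little in total variation. Since $\ell$ is bounded, the objective changes uniformly little, and the strict inequality persists.

\item[(F2)] \emph{A vanishing slope can reproduce $\pi$.} Let $\pi$ be supported on $\{1,\dots,h\}$ with $h<m$, and let $w$ be a unit vector. Put $\beta_s=w/\sqrt s$. Choose $\gamma_{s,1}<\dots<\gamma_{s,h}$ in $[-s^{1/4},s^{1/4}]$ with $F(\gamma_{s,j})\to\pi_1+\dots+\pi_j$ as $s\to\infty$. Whatever the higher cut-offs are, $p_{\theta_s}(X)\to\pi$ almost surely. Hence $R_{P_\pi}(\theta_s)\to H(\pi)$.

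\item[(F3)] \emph{Dispersed covariates force degenerate fits.} Under $Q_s$, let $Y\sim k$ be independent of $X\sim\mathcal N(\mu_s,\sigma_s^2\mathrm{Id}_p)$, where $\sigma_s\to\infty$. Then, for every $\kappa>0$,
\[
\inf_{\|\beta\|\ge\kappa}R_{Q_s}(\theta)\ge H(k)+D(k)-o(1).
\]
Indeed, $X^T\beta$ lies within $\sqrt{\sigma_s}$ of a cut-off with probability at most $m/(\kappa\sqrt{\sigma_s})$. Otherwise $p_\theta(X)$ is uniformly close to some $\Lambda_j$. The fit is independent of $Y$, and $\ell(\Lambda_j,k)\ge H(k)+D(k)$.

\item[(F4)] \emph{Under (A4), if $\max_j\pi_j\to0$, then $\max_jp^\pi(j|x)\to0$ uniformly on the support of $X$.} The ratio $r(x,z)$ is bounded for $z$ in any compact set. Also, the conditional laws of $Y^*$ are uniformly tight.
\end{description}

The following lemma supplies the least favourable scale. Let $S$ denote the Shannon entropy.

\begin{Lemma}
\label{lem:key}
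Let $H$ be any continuous, concave and non-negative function of the distributions on a set of $h$ categories, and let $U$ be uniform on that set. Let $\delta\in(0,1]$ and $\lambda>0$ satisfy $H(U)\le\lambda\ln(h\delta/e)$. Then there is a distribution $\pi$ on the set, not a point mass, such that $\max_j\pi_j\le\delta$ and
\[
H(\pi)-\E H\big(p^\pi(X)\big)\le\lambda I .
\]
\end{Lemma}

\begin{proof}
Let $\pi$ minimize $\Phi=H-\lambda S$. Then
\begin{equation}
\label{eq:Phi}
\Phi(\pi)\le\Phi(U)\le-\lambda\ln(e/\delta)<0,
\end{equation}
so $\pi$ is not a point mass. Suppose $a=\pi_j>0$, and write $\pi=a\Lambda_j+(1-a)\pi'$. Concavity and non-negativity give $H(\pi)\ge(1-a)H(\pi')$. Also,
\[
S(\pi)=(1-a)S(\pi')-a\ln a-(1-a)\ln(1-a)\le(1-a)S(\pi')+a\ln(e/a).
\]
Therefore
\[
\Phi(\pi)\ge(1-a)\Phi(\pi')-\lambda a\ln(e/a)\ge(1-a)\Phi(\pi)-\lambda a\ln(e/a).
\]
Thus $\Phi(\pi)\ge-\lambda\ln(e/a)$, and (\ref{e\-q:Phi}) yields $a\le\delta$.

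The vector $p^\pi(X)$ is supported on the same set of categories, so $\E\Phi(p^\pi(X))\ge\Phi(\pi)$. Equivalently,
\[
H(\pi)-\E H\big(p^\pi(X)\big)\le\lambda\big\{S(\pi)-\E S\big(p^\pi(X)\big)\big\}.
\]
The term in braces is the mutual information between $X$ and $Y$. It is at most $I$, because $Y$ is a function of $Y^*$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bounds}}

Both $F$ and $\ell$ are uniformly continuous. Hence $R_P(\gamma,\beta)-R_P(\gamma,0)\to0$ as $\beta\to0$. This is uniform in $\gamma$ and over all $P$ with a given covariate law. Since $R_P(\gamma,0)\ge H(\pi)$, the contaminated objective on $\{\|\beta\|\le\kappa\}$ is at least $(1-\epsilon)H(\pi)-o(1)$ as $\kappa\to0$. Its unrestricted infimum is at most $(1-\epsilon)(H(\pi)-\Delta)+\epsilon L$. If $\epsilon L<(1-\epsilon)\Delta$, every $Q$ therefore confines the slope outside one fixed ball. This proves both lower bounds.

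For the upper bound, use (F3) with $k=\pi$. Over $\beta=0$, the contaminated objective has infimum $H(\pi)$. For $\|\beta\|\ge\kappa$, it is at least $H(\pi)-(1-\epsilon)\Delta+\epsilon D(\pi)-o(1)$. The slope thus implodes whenever $\epsilon D(\pi)>(1-\epsilon)\Delta$. \qed

\subsection{Proof of Theorem \ref{thm:barrier}}

Put $h=\lfloor m/2\rfloor$. Let $U$ be uniform on the lowest $h$ categories and $k$ uniform on the highest $h$. We may assume $H(U)\le H(k)$. Otherwise, reverse the order of the categories and replace $F(u)$ by $1-F(-u)$. Strict propriety gives $H(k)>0$.

Apply Lemma \ref{lem:key} to the lowest $h$ categories with $\lambda=H(k)/\ln(h\delta/e)$. By (\ref{eq:level}), the resulting $\pi$ satisfies
\begin{equation}
\label{eq:gap}
\epsilon H(k)>(1-\epsilon)\Delta(\pi).
\end{equation}
By (F1), it suffices to work with $P_\pi$.

Given $w$, define $Q_s$ by
\[
Y\sim k,\qquad X=sYw+s^2\xi,
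\]
where $\xi$ is standard normal on $w^\perp$ and independent of $Y$. Write $R_s=(1-\epsilon)R_{P_\pi}+\epsilon R_{Q_s}$.

Take the parameter in (F2), with $\gamma_{s,j}=\sqrt s\,(j+\frac12)$ for $h<j<m$. An outlier with response $y$ has linear predictor $\sqrt s\,y$, so its fitted distribution tends to $\Lambda_y$. Consequently
\begin{equation}
\label{eq:null}
\inf_\theta R_s(\theta)\le(1-\epsilon)H(\pi)+o(1).
\end{equation}

(a) Put $\beta^\perp=\beta-(w^T\beta)w$, and suppose that $\|\beta^\perp\|\ge\kappa\|\beta\|>0$. Under $Q_s$ and given $Y=y$, the linear predictor has law $\mathcal N(sy\,w^T\beta,s^4\|\beta^\perp\|^2)$. This is within total variation distance $m/(\kappa s)$ of a law that does not depend on $y$. A fit independent of $Y$ has expected loss at least $H(k)$. Hence
\[
R_{Q_s}(\theta)\ge H(k)-\frac{Lm}{\kappa s},
\]
and this also holds for $\beta=0$. By (\ref{eq:clean}), uniformly over all these parameters,
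\begin{equation}
\label{eq:off}
R_s(\theta)\ge(1-\epsilon)H(\pi)+\{\epsilon H(k)-(1-\epsilon)\Delta(\pi)\}-o(1).
\end{equation}
Together with (\ref{eq:gap}) and (\ref{eq:null}), this proves (a) for large $s$.

(b) Take $w$ from (A3). Suppose that, for some $\kappa>0$, no $Q_s$ confines the slope to the ball of radius $\kappa$. By (\ref{eq:null}), there are parameters $\theta_s$ with $\|\beta_s\|>\kappa$ and $R_s(\theta_s)\le(1-\epsilon)H(\pi)+o(1)$. In particular,
\begin{equation}
\label{eq:contra}
\limsup_sR_{P_\pi}(\theta_s)\le H(\pi).
\end{equation}
Since (\ref{eq:off}) holds for every angular tolerance, $\beta_s/\|\beta_s\|\to\pm w$ along a subsequence. After passing to a further subsequence, one of two cases occurs.

In the first case, $\beta_s\to bw$ with $b\ne0$, and each cut-off converges in $[-\infty,\infty]$. Then $p_{\theta_s}(X)\to q(X^Tw)$ almost surely, for some function $q$. Each cumulative probability of $q(t)$ is identically $0$, identically $1$, or strictly monotone in $t$.

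In the second case, $\|\beta_s\|\to\infty$, and each $\gamma_{s,j}/\|\beta_s\|$ converges in $[-\infty,\infty]$. Because $X^Tw$ has no atoms, again $p_{\theta_s}(X)\to q(X^Tw)$ almost surely. This time $q$ takes only point masses as values.

Since $\pi$ is not a point mass, in both cases $q(X^Tw)\neq\pi$ with positive probability. By (A3), $Y$ is independent of $X^Tw$. Therefore
\[
R_{P_\pi}(\theta_s)\to\E\,\ell\big(q(X^Tw),\pi\big)>H(\pi),
\]
which contradicts (\ref{eq:contra}). \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

(a) For $\ell^{KL}_\tau$, the quantity (\ref{eq:Delta}) is
\[
\Delta_\tau(\pi)=\E\sum_j\big(p^\pi(j|X)+\tau\big)\ln\frac{p^\pi(j|X)+\tau}{\pi_j+\tau}.
\]
Fix $K$. For large $m$, merge the categories into $K$ consecutive groups whose cumulative probabilities are within $\delta_m$ of $1/K,2/K,\dots,1$. Denote their conditional and marginal probabilities by $\bar p_i(X)$ and $\bar\pi_i$. The log-sum inequality gives
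\[
\Delta_\tau(\pi)\ge\E\sum_{i=1}^K\big(\bar p_i(X)+\eta_i\big)\ln\frac{\bar p_i(X)+\eta_i}{\bar\pi_i+\eta_i},\qquad 0\le\eta_i\le m\tau\to0 .
\]
The group boundaries converge to $G^{-1}(i/K)$, uniformly over $\cP_m(\delta_m)$. By bounded convergence, the right side tends to the mutual information between $X$ and $\lceil KG(Y^*)\rceil$. This increases to $I$ along $K=2,4,8,\dots$, because these partitions generate the Borel sets. Thus
\begin{equation}
\label{eq:shifted}
\liminf_{m\to\infty}\ \inf_{\cP_m(\delta_m)}\Delta_\tau(\pi)\ge I .
\end{equation}
Now apply Theorem \ref{thm:bounds} with $L=\ln(1+m\ln m)$.

(b) Combine (a), Theorem \ref{thm:barrier}(b) and (\ref{eq:delta}).

(c) We need a contamination that does not use (A3).

\begin{Lemma}
\label{lem:decoy}
Let $\ell$ be separable, let $2\le N<m$, and let $\pi$ be supported on $\{1,\dots,m-N\}$ with $\max_j\pi_j\le\delta$. Then
\[
\epsilon^-(\ell,\cP_m(\delta))\le\frac{\Delta(\pi)}{(N-1)\phi(1/N)} .
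\]
\end{Lemma}

\begin{proof}
Let $k$ be uniform on the highest $N$ categories. At least $N-1$ terms of $d(k,\Lambda_j)$ equal $\phi(1/N)$, so $D(k)\ge(N-1)\phi(1/N)$.

Under $Q_s$, let $Y\sim k$ be independent of $X=sw+s^{1/4}\xi$, where $w$ is a unit vector and $\xi\sim\mathcal N(0,\mathrm{Id}_p)$. Take the parameter in (F2), with the remaining cut-offs equal to $\sqrt s+F^{-1}(i/N)$ for $1\le i<N$. Its fitted distribution at the outliers tends to $k$. The contaminated objective at this parameter thus tends to $(1-\epsilon)H(\pi)+\epsilon H(k)$.

By (F3) and (\ref{eq:clean}), the objective on $\{\|\beta\|\ge\kappa\}$ exceeds this limit by at least $\epsilon D(k)-(1-\epsilon)\Delta(\pi)-o(1)$. By (F1), the slope implodes whenever $\epsilon D(k)>(1-\epsilon)\Delta(\pi)$.
\end{proof}

Fix $N\ge2$. Let $\tilde\phi$ agree with $\phi$ on $[0,N^{-2}]$ and follow its tangent line beyond that interval. The function $\tilde H(\pi)=\tilde\phi(1)-\sum_j\tilde\phi(\pi_j)$ is continuous and concave, and $0\le\tilde H\le\phi'(N^{-2})$. For large $m$, apply Lemma \ref{lem:key} to $\tilde H$ on the lowest $m-N$ categories, with
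\[
\lambda=\frac{\phi'(N^{-2})}{\ln\{(m-N)\delta_m/e\}} .
\]
By (F4), all entries of $\pi$ and $p^\pi(X)$ are at most $N^{-2}$ once $m$ is large, regardless of $\phi$. Replacing $\tilde H$ by $H$ then leaves the entropy difference unchanged, so $\Delta(\pi)\le\lambda I$.

Convexity gives $(N-1)\phi(1/N)\ge(1-1/N)^2\phi'(N^{-2})$. By Lemma \ref{lem:decoy}, uniformly in $\phi$,
\[
\epsilon_m^-(\ell)\le\frac{I}{(1-1/N)^2\ln\{(m-N)\delta_m/e\}} .
\]
Multiply by $\ln m$, and let $m\to\infty$ and then $N\to\infty$. Part (a) gives the matching lower bound. \qed

\subsection{Proof of Theorem \ref{thm:vertical}}

By (A4), we can choose $t$ such that $a(x)=1-F(t-x^Tb)\le\epsilon$ on the support of $X$. For any probability vector $q$, H\"older's inequality and (F4) give
\[
\sum_jp^\pi(j|x)\,q_j^\alpha\le\Big(\max_jp^\pi(j|x)\Big)^{\alpha/(1+\alpha)}\to0
\]
uniformly. Put $\psi(u,v)=v^{1+\alpha}-(1+1/\alpha)uv^\alpha+u^{1+\alpha}/\alpha$. This function is continuous and non-negative on $[0,1]^2$, and vanishes only when $u=v$. Up to an additive constant and a uniformly vanishing term, the contaminated objective equals
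\[
\E\,\psi\big(a(X),p_\theta(m|X)\big)+\E\sum_{j<m}p_\theta(j|X)^{1+\alpha}.
\]
This tends to zero for $\beta=b$, $\gamma_{m-1}=t$ and cut-offs spaced $m^{-1/2}$ apart.

Any sequence of $o(1)$-minimizers therefore satisfies $p_\theta(m|X)\to a(X)$ in probability. It follows that $\gamma_{m-1}-X^T\beta\to t-X^Tb$ in probability. Since $X$ is not concentrated on a hyperplane, $\beta\to b$. This is the asserted confinement. \qed

\subsection{Proof of Theorem \ref{thm:dpd}}

\emph{Lower bound.} For $0<\alpha\le1$ and $t>0$, we have $t^{\alpha-1}\ge\tau^\alpha/(t+\tau)$. Comparing the second derivatives of the two generators, Jensen's inequality shows that the DPD satisfies $\Delta(\pi)\ge(1+\alpha)\tau^\alpha\Delta_\tau(\pi)$. Hence $\Delta(\pi)/L\ge\alpha\tau^\alpha\Delta_\tau(\pi)$. For $\alpha=1/\ln m$ and $\tau=1/(m\ln m)$, we have $\tau^\alpha\to1/e$. The lower bound now follows from (\ref{eq:shifted}) and Theorem \ref{thm:bounds}.

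\emph{Upper bound.} Fix $N\ge2$, put $h=m-N$, and let $\pi$ be uniform on the lowest $h$ categories. Under $P_\pi$, put $W=\ln\{h\,p^\pi(Y|X)\}$. Then $\Delta(\pi)=h^{-\alpha}(\E e^{\alpha W}-1)/\alpha$. For large $m$, Lemma \ref{lem:decoy} gives
\begin{equation}
\label{eq:dpd}
(1-1/N)\,\epsilon_m^-(\ell_\alpha)\le(N/h)^\alpha\big(\E e^{\alpha W}-1\big).
\end{equation}
Under the product of the laws of $X$ and $Y^*$, the variable $e^W$ is the conditional expectation of $r=r(X,Y^*)$ given $(X,Y)$. Apply Jensen's inequality to the convex functions $u^{1+\alpha}$ and $u(\ln u-t)_+$. Returning to the joint law, we obtain
\begin{equation}
\label{eq:jensen}
\E e^{\alpha W}\le\E r^\alpha,\qquad \E(W-t)_+\le\E(\ln r-t)_+ .
\end{equation}
The first inequality and (\ref{eq:dpd}) prove the claim for fixed $\alpha$.

Next, $W\le\ln h$ and $\E W\le I$. Also $\Pr(W<-t)\le e^{-t}$, so $\E W_-^2\le2$. The second inequality in (\ref{eq:jensen}) gives, for every $t>0$,
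\[
\E W_+^2\le4t^2+2\ln h\cdot\E(\ln r-t)_+ .
\]
Thus $\E W_+^2=o(\ln h)$. Taylor's formula for $W\le0$ and the exponential series for $W>0$ show that
\[
e^{\alpha W}-1-\alpha W\le\tfrac12\alpha^2W_-^2+h^\alpha W_+^2/(\ln h)^2 .
\]
Uniformly in $\alpha\in(0,1]$, the right side of (\ref{eq:dpd}) is therefore at most
\[
(N/h)^\alpha(\alpha I+\alpha^2)+\frac{N\,\E W_+^2}{(\ln h)^2}\le\frac{I}{e\ln(h/N)}+o\Big(\frac1{\ln m}\Big).
\]
Multiply by $\ln m$, and let $m\to\infty$ and then $N\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:eff}}

A \emph{$K$-grouping} is a partition of $\chi$ into at least two consecutive groups with two properties. Each group has probability at least $1/(2K)$. Each group also contains a distinguished category such that the rest of the group has probability at most $3/K$. Let $J'$ be the analogue of $J(\pi)$ for the grouped response.

\begin{Lemma}
\label{lem:info}
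Under (A4) and (A5), $\|J(\pi)-J'\|\to0$ as $K\to\infty$, uniformly over all $m$, all $\pi$ with positive entries, and all $K$-groupings.
\end{Lemma}

\begin{proof}
Let $\|X\|\le C_0$. For a unit vector $v$, put $V=v^TX$. At the true parameter, write $p_j=p^\pi(j|X)$ and $f_j=f(\gamma_j-X^T\beta_0)$, with $f_0=f_m=0$. The Schur complement formula gives $v^TJ(\pi)v=\min_{a\in\R^{m-1}}\mathcal Q(a)$, where
\[
\mathcal Q(a)=\E\sum_{j=1}^m\frac{\{f_j(a_j-V)-f_{j-1}(a_{j-1}-V)\}^2}{p_j}.
\]
Let $A_j=(f_j-f_{j-1})/p_j$ be the generalized residual. Expanding the square and summing by parts, we get
\[
\mathcal Q(a)=\E\Big[\sum_{j=2}^{m-1}\frac{f_jf_{j-1}}{p_j}(a_j-a_{j-1})^2+\sum_{j=1}^{m-1}f_j(A_j-A_{j+1})(a_j-V)^2\Big].
\]
The quantity $A_j$ is the conditional mean of $f'/f$ over the $j$-th cell, so log-concavity gives $A_j\ge A_{j+1}$. Truncating every $a_j$ to $[-C_0,C_0]$ therefore cannot increase $\mathcal Q$.

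Apply this observation to the grouped model, and take a minimizer bounded by $C_0$. Extend it to a function $a(z)$ that is linear between the grouped cut-offs and constant beyond the extreme ones. Put
\[
\sigma_0=(a(Y^*)-V)\frac{f'(\zeta)}{f(\zeta)},\qquad \sigma=a'(Y^*)+\sigma_0 .
\]
Let $\Pi$ be conditional expectation given $(X,Y)$, and let $\Pi'$ be conditional expectation given $X$ and the group. Integrating the derivative of $(a(z)-V)f(z-X^T\beta_0)$ over each cell shows that
\[
\|\Pi\sigma\|_2^2=\mathcal Q\big((a(\gamma_j))_j\big),\qquad \|\Pi'\sigma\|_2^2=v^TJ'v .
\]
Grouping cannot increase information, and $a'(Y^*)$ is constant on each group. Hence
\begin{equation}
\label{eq:infogap}
0\le v^T(J(\pi)-J')v\le\|(\Pi-\Pi')\sigma\|_2^2=\|(\Pi-\Pi')\sigma_0\|_2^2 .
\end{equation}

We have $\|\sigma_0\|_2\le2C_0\sqrt{I_f}$. Comparison with $a=0$ gives $\|\Pi'\sigma\|_2\le C_0\sqrt{I_f}$. Since $a'(Y^*)=\Pi'\sigma-\Pi'\sigma_0$, it follows that $\int(a')^2g\le9C_0^2I_f$. The density $g$ is bounded below on compact sets. The functions $a$ are thus uniformly bounded, and equicontinuous on compact sets. By the Arzel\`a--Ascoli theorem and dominated convergence, all the possible $\sigma_0$ lie in one compact subset of $L^2$.

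The operators $\Pi-\Pi'$ are contractions. It therefore suffices to show that $\|(\Pi-\Pi')\varphi\|_2\to0$, uniformly over scales and $K$-groupings, for each $\varphi$ in a dense subset of $L^2$.

Take $\varphi$ to be a continuous function of $(X,G(Y^*))$ on $\{\|x\|\le C_0\}\times[0,1]$, with modulus of continuity $\omega$. On each group, approximate $\Pi\varphi$ by its value at the distinguished category. On groups of probability at most $K^{-1/2}$, the error is at most $\omega(K^{-1/2})$. There are at most $\sqrt K$ other groups, and their undistinguished categories have total probability at most $3K^{-1/2}$. Now $\Pi'\varphi$ is the best $L^2$ approximation to $\Pi\varphi$ by a function of $X$ and the group. Therefore
\[
\|(\Pi-\Pi')\varphi\|_2^2\le\omega(K^{-1/2})^2+12\|\varphi\|_\infty^2K^{-1/2}\to0 .
\]
In view of (\ref{eq:infogap}), the lemma follows.
\end{proof}

\emph{A central cut-off.} Since $\max_j\pi_{n,j}\le1-\nu$, one side of a median category has probability in $[\nu/2,1/2]$. Hence some true cut-off $\gamma_j^0$ lies in the fixed compact set $G^{-1}([\nu/2,1-\nu/2])$. The binary response obtained by splitting there has slope information bounded below by a constant multiple of $\operatorname{Cov}(X)$. The eigenvalues of $J(\pi_n)$ are therefore bounded away from zero. They are at most $C_0^2I_f$.

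\emph{The initial estimator.} Let $M$ be the population version of $M_n$ at $P_{\pi_n}$. It vanishes at the true parameter. The sets $\{x\in B,\ y\le j\}$ form a Vapnik--Chervonenkis class, and so do the intersections of two half-spaces. Their dimensions are bounded in terms of $p$ alone. Moreover, $\mathbf 1(x\in B)F(\gamma_j-x^T\beta)$ is a mixture of indicators of such intersections. Empirical probabilities converge at rate $n^{-1/2}$ uniformly over such classes and over all distributions \cite[Chapter 2.14]{vaart}. Thus
\[
Z_n=\sup_\theta|M_n(\theta)-M(\theta)|=O_P(n^{-1/2}),
\]
uniformly over the scales. Replacing $\epsilon n$ observations changes $M_n$ by at most $2\epsilon$. The estimate $\tilde\theta$ from the altered sample consequently satisfies
\begin{equation}
\label{eq:init}
M(\tilde\theta)\le4\epsilon+2Z_n+1/n .
\end{equation}

At the central cut-off, put $u(X)=\gamma_j-\gamma_j^0-X^T(\beta-\beta_0)$. Use the sets $\{u>0\}$ and $\{u<0\}$ in the definition of $M$. Since $f$ is bounded below on compact sets,
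\[
M(\theta)\ge\tfrac12\E\big|F(\gamma_j-X^T\beta)-F(\gamma_j^0-X^T\beta_0)\big|\ge c\,\E\min\{1,|u(X)|\}\ge c_1\min\{1,\|\beta-\beta_0\|\}.
\]
The last step uses that $X$ is bounded and has nonsingular covariance. Take $\epsilon_0=c_1/8$. With probability tending to one, (\ref{eq:init}) then gives
\[
\|\tilde\beta-\beta_0\|\le(4\epsilon+2Z_n+1/n)/c_1
\]
for all $\epsilon\le\epsilon_0$ and all replacements. By construction, $\|\hat\beta-\tilde\beta\|\le n^{-1/2}\ln n$. This proves (b).

\emph{The grouped MLE.} Let $\mathcal C_K$ be the class of ordinal models with link $F$ that satisfy the following conditions: there are at least two categories, each has probability at least $1/(2K)$, $\|X\|\le K$, $\|\beta\|\le K$, and $\operatorname{Cov}(X)\succeq\mathrm{Id}_p/K$. For fixed $K$, the cut-offs are bounded and separated on $\mathcal C_K$, and the Fisher information is bounded below. The first three derivatives of the log-likelihood are bounded on a fixed neighbourhood of the true parameter. For log-concave $f$, the log-likelihood is concave (Pratt \cite{pratt}). The usual Taylor expansion and the Lyapunov central limit theorem therefore apply uniformly over $\mathcal C_K$.

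More precisely, consider the probability that the MLE fails to exist plus the Prokhorov distance between the law of its standardized slope and $\mathcal N(0,\mathrm{Id}_p)$. Let $\varrho(K,n)$ be the supremum of this sum over $\mathcal C_K$ and over sample sizes at least $n/2$. Then $\varrho(K,n)\to0$ for each $K$. We may thus choose $K_n\to\infty$ with $K_n\le n^{1/5}$ and $\varrho(K_n,n)\to0$. This choice depends only on $F$ and $p$.

By the Dvoretzky--Kiefer--Wolfowitz inequality, the pilot distribution function is within $1/(8K_n)$ of the true one with probability tending to one. On that event, every group in Step 2 has probability at least $1/(2K_n)$. Removing the category that closed a group leaves at most two intervals, each with pilot frequency below $1/K_n$. Their total probability is at most $3/K_n$. There are at least two groups once $3/K_n<\nu$. Hence Step 2 produces a $K_n$-grouping, and for large $n$ the grouped model belongs to $\mathcal C_{K_n}$.

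The remaining observations are independent of the pilot sample. Conditioning on that sample gives
\[
\sqrt n\,(J')^{1/2}(\check\beta-\beta_0)\overset{\mathcal L}{\longrightarrow}\mathcal N(0,\mathrm{Id}_p).
\]
Lemma \ref{lem:info} and the eigenvalue bounds allow us to replace $J'$ by $J(\pi_n)$. Both $\check\beta$ and $\tilde\beta$ are $\sqrt n$-consistent, so $\hat\beta=\check\beta$ with probability tending to one. This proves (a). \qed

\end{document}
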